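# Sharp convexity thresholds for extreme dual feasible functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rietz, Alves and Valério de Carvalho proved that a maximal dual feasible function which is convex on $[0,\frac12]$ is not extreme if it has a continuous positive second derivative near some point of $(0,\frac12)$. We remove the smoothness assumption and determine how far the interval can be shortened. An extreme function which is convex on $[0,\frac13]$ has the form $m\max\{0,x-t\}$ on $[0,\frac13)$. No extreme function is strictly convex on $[0,a]$ with $a>\frac14$. Neither constant can be lowered. For $a<\frac14$, a nonzero, nonnegative, convex Lipschitz function on $[0,a]$ vanishing at $0$ has a positive multiple that extends to an extreme function if and only if it is linear or has slope zero at $0$.

**Key-Words:** Dual feasible functions; Maximal functions; Extreme functions; Convex functions; Superadditivity.

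## 1 Introduction

Dual feasible functions go back to Johnson [6]. They provide lower bounds and valid inequalities for cutting, packing and scheduling problems, and they are the subject of the monograph [1].

A *dual feasible function (DFF)* is a function $f:[0,1]\to[0,1]$ such that $\sum_i f(x_i)\le1$ for every finite family of nonnegative numbers with $\sum_i x_i\le1$. It is *maximal* (a *MDFF*) if no other DFF lies pointwise above it. A MDFF is *extreme* if it is not the average of two different MDFFs. The bound obtained from an average never exceeds the better of the two individual bounds, which explains the interest in extreme functions.

By [4] (see also [1]), the MDFFs are the superadditive functions $f:[0,1]\to\mathbb R_+$ with
$$f(0)=0\quad\text{and}\quad f(x)+f(1-x)=1\ \text{ for all }x.\tag{1}$$
They are nondecreasing and continuous at $0$. Let $T:=\{(x,y,z)\in\mathbb R_+^3:x+y+z=1\}$. Under (1), superadditivity means that the *slack*
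$$\Delta_f(x,y,z):=1-f(x)-f(y)-f(z)$$
is nonnegative on $T$. Writing $x_+:=\max\{0,x\}$, we recall two examples.

- The Fekete and Schepers function $f_{FS,1}(\cdot;1)$ equals $0$, $\frac12$ and $1$ for $x<\frac12$, $x=\frac12$ and $x>\frac12$, respectively. It is extreme [10, 12].
- The Burdett and Johnson function
$$f_{BJ,1}(x;C)=\frac1{\lfloor C\rfloor}\left(\lfloor Cx\rfloor+\frac{(\operatorname{frac}(Cx)-\operatorname{frac}(C))_+}{1-\operatorname{frac}(C)}\right)$$
is extreme for $C\ge2$ [12]. For $C=2$ it is the identity.

Rietz, Alves and Valério de Carvalho [11] studied MDFFs which are convex on $[0,\frac12]$. Their Theorem 2 states that such a function is not extreme if it has a continuous positive second derivative near some point of $(0,\frac12)$. Their Proposition 4 settles the piecewise linear case. Köppe and Wang [7] later gave an extremality test for piecewise linear MDFFs. In the related model of Gomory and Johnson, extreme functions need not be piecewise linear [2], but Di Summa [5] proved that the continuous, piecewise $C^2$ ones are. The criteria in [5, 7, 11] all restrict the function on its whole domain; in [11] this happens through (1).

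In this paper, convexity is assumed only on an initial interval $[0,a]$, and no regularity is assumed anywhere. Section 2 collects the tools. In Section 3 we show that for $\frac13\le a\le\frac12$ an extreme MDFF which is convex on $[0,a]$ equals $m(x-t)_+$ on $[0,a)$, with $t\le1-2a$. In Section 4 we show that for $\frac14\le a\le\frac12$ its intervals of strict convexity in $[0,a]$ have total length at most $\frac12-a$. Section 5 contains an extension theorem, which shows that the constants $\frac13$ and $\frac14$ are best possible. In particular, Theorem 2 of [11] holds with $a\in(0,\frac12]$ in place of $\frac12$ if and only if $a\ge\frac13$. Section 6 concludes.

## 2 Critical triples

Let $\mathcal K$ be the cone of nonnegative multiples of MDFFs. If an extreme MDFF $f$ is the sum of two elements of $\mathcal K$, then both are multiples of $f$.

A convex function $\varphi$ with $\varphi(0)=0$ is superadditive and satisfies $\varphi(rt)\le r\varphi(t)$ for $0\le r\le1$. Moreover, $\varphi(u)+\varphi(v)$ does not decrease when $u$ and $v$ are moved apart with fixed sum. These facts will be used without comment.

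The first assertion repeats a known argument; compare [7, Lemma E.1] and [8, Theorem 5].

**Proposition 1.** *If an extreme MDFF $f$ other than the identity is convex on $[0,a]$ for some $a>0$, then $f'_+(0)=0$.*

**Proof.** Let $s:=f'_+(0)$. Then $f(x)\ge sx$ on $[0,a]$, and by superadditivity on $[0,1]$. Hence $sx$ and $f(x)-sx$ both belong to $\mathcal K$, which forces $s=0$. ■

A triple in $T$ is *critical* for $f$ if it is the limit of a sequence in $T$ along which $\Delta_f\to0$. It is *proper* if its coordinates are positive. The critical triples form a compact set, and $\Delta_f$ has a positive lower bound on every compact subset of $T$ that avoids them. They play the role of the limit additivities in the perturbation method of [3, 7].

We write $|E|$ for the Lebesgue outer measure of $E$, and $\pi_1,\pi_2$ for the coordinate projections. Part (b) below uses the usual exchange argument of optimal transport.

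**Proposition 2.** *Let the MDFF $f$ be continuous on an open interval $I\subset(0,1)$.*

*(a) If $(x,y,z)$ is critical, $x\in I$ and $f$ is continuous at $y$, then $f(x+s)+f(y-s)\le f(x)+f(y)$ whenever $x+s\in I$ and $s\le y$. In particular, $f'(x)=f'(y)$ if $y>0$ and both derivatives exist.*

*(b) Let $P,Q\subset[0,1]$ be closed intervals with $1-P-Q\subset I$, and put*
$$\Gamma(P,Q):=\{(p,q)\in P\times Q:(1-p-q,p,q)\text{ is critical}\}.$$
*If $f$ is strictly convex on $I$, then $(p-p')(q-q')\ge0$ for any two points $(p,q),(p',q')$ of this set. If $f$ is strictly concave on $I$, then $(p-p')(q-q')\le0$. In both cases, every $\Gamma\subset\Gamma(P,Q)$ satisfies*
$$|\{p+q:(p,q)\in\Gamma\}|\le|\pi_1\Gamma|+|\pi_2\Gamma|.\tag{2}$$

**Proof.** (a) Let $(x_n,y_n,z_n)\to(x,y,z)$ with slacks tending to $0$. Then $f(z_n)\to1-f(x)-f(y)$. Pass to the limit in $\Delta_f(x+s+z-z_n,\,y-s,\,z_n)\ge0$.

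(b) Take approximating sequences for the two triples, exchange their last coordinates, and adjust the first coordinates to stay in $T$. The new slacks are nonnegative and the old ones tend to $0$. Hence
$$f(1-p-q')+f(1-p'-q)\le f(1-p-q)+f(1-p'-q').$$
The two pairs of arguments have the same sum. The left pair is strictly farther apart if $(p-p')(q-q')<0$, and strictly closer if this product is positive. This gives both sign conditions.

For (2), cover $\pi_1\Gamma$ by disjoint open intervals $A_i$ and $\pi_2\Gamma$ by disjoint open intervals $B_j$. Put $\Gamma_{ij}:=\Gamma\cap(A_i\times B_j)$. For fixed $i$, the sign condition shows that the convex hulls of the sets $\pi_1\Gamma_{ij}$ have disjoint interiors. So $\sum_j\operatorname{diam}\pi_1\Gamma_{ij}\le|A_i|$, and likewise $\sum_i\operatorname{diam}\pi_2\Gamma_{ij}\le|B_j|$. The sums $p+q$ over $\Gamma_{ij}$ lie in an interval of length $\operatorname{diam}\pi_1\Gamma_{ij}+\operatorname{diam}\pi_2\Gamma_{ij}$. Summing over $i,j$ and taking the infimum over the covers gives (2). ■

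**Proposition 3.** *Let $f$ be a MDFF with $f'_+(0)=0$. Let $\Omega=1-\Omega$ be a nonempty finite subset of $(0,1)$, near each point of which the difference quotients of $f$ are at least $\kappa>0$. Let $N$ be an open subset of $T$, invariant under permutations, which contains all proper critical triples with a coordinate in $\Omega$. Then there is a $\delta>0$ with the following property. If a Lipschitz function $g\not\equiv0$ vanishes outside the closed $\delta$-neighbourhood $\Omega_\delta$ of $\Omega$, satisfies $g(1-x)=-g(x)$, and has $\Delta_{f\pm g}\ge0$ on $N$, then $f$ is not extreme.*

**Proof.** Choose $\eta>0$ such that $2\eta<\min\Omega$, the bound $\kappa$ holds within distance $2\eta$ of each point of $\Omega$, and $f(y)\le\kappa y/2$ for $y\le\eta$. The compact set
$$T_\delta:=\{(x,y,z)\in T\setminus N:\ x\in\Omega_\delta,\ y,z\ge\eta\}$$
contains no critical triple for $\delta=0$. By compactness, the same holds for some $\delta\in(0,\eta]$.

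Let $g$ be as stated, with Lipschitz constant $L$, and let $\lambda>0$ be small. Then $\Delta_{f\pm\lambda g}\ge0$ on $T_\delta$, on $N$, and on all triples without a coordinate in $\Omega_\delta$. Up to permutation, the remaining triples have $x\in\Omega_\delta$ and $y\le\eta$. For these $g(y)=0$, and
$$\Delta_{f\pm\lambda g}(x,y,z)\ge f(x+y)-f(x)-f(y)-\lambda Ly\ge(\kappa/2-\lambda L)y\ge0.$$
Finally, $f\ge\kappa\eta$ on $\Omega_\delta$, so $f\pm\lambda g\ge0$. Thus $f\pm\lambda g$ are two different MDFFs. ■

**Proposition 4.** *Let $f$ be an extreme MDFF other than the identity, convex on $[0,a]$ with $a\le\frac12$. If $0<x<a$ and $f(x)>0$, then $x$ is a coordinate of a proper critical triple, and $1-x$ is not.*

**Proof.** If $(1-x,y,z)$ is proper and critical, then $f(y)+f(z)=f(x)$ by continuity, where $y+z=x$. So the convex function $f$ is linear on $[0,x]$, contrary to Proposition 1 and $f(x)>0$. If $x$ were not in a proper critical triple either, Proposition 3 would apply with $\Omega=\{x,1-x\}$ and $N=\emptyset$. ■

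## 3 Convex functions

We will show that, for $a\ge\frac13$, every decomposition of $f|_{[0,a]}$ into nonnegative convex summands extends to a decomposition of $f$ in $\mathcal K$. The main step is the next proposition. Its uncrossing argument is a finite version of the fact that one coupling solves the directional transport problem for all submodular rewards [9].

**Proposition 5.** *Let $M$ be a compact interval of length $\ell$, and let $\varphi_1,\varphi_2$ be convex on $[0,\ell]$ and vanish at $0$. Suppose that $F:M\to\mathbb R$ satisfies $F(v)-F(u)\ge(\varphi_1+\varphi_2)(v-u)$ for $u\le v$. Then $F=F_1+F_2$ with*
$$F_i(v)-F_i(u)\ge\varphi_i(v-u)\quad\text{for }u\le v,\ i=1,2.\tag{3}$$

**Proof.** For $u<v$ in $M$, give the step from $u$ to $v$ the weight $F(v)-F(u)-\varphi_2(v-u)$, and the step from $v$ to $u$ the weight $-\varphi_1(v-u)$. We first show that every closed walk has nonnegative weight.

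Let $\mathcal I$ and $\mathcal J$ be the multisets of intervals $[u,v)$ which the walk traverses to the right and to the left, respectively. Both cover each point $w$ the same number $n(w)$ of times. Whenever one of these families contains $[u,v)$ and $[u',v')$ with $u<u'\le v<v'$, replace them by $[u,v')$ and $[u',v)$, dropping the latter if it is empty. This preserves $n$ and the sum of the increments of $F$. It does not decrease $\sum\varphi_i(|I|)$, and it strictly increases $\sum|I|^2$. Only finitely many families can occur, so the process stops.

At the end, any two intervals are nested or have disjoint closures. Such a family is the multiset $\mathcal L$ of the components of the sets $\{n\ge j\}$, $j\ge1$. Hence $\mathcal I$ and $\mathcal J$ lead to the same $\mathcal L$, and
$$\sum_{\mathcal I}\varphi_2(|I|)+\sum_{\mathcal J}\varphi_1(|I|)\le\sum_{\mathcal L}(\varphi_1+\varphi_2)(|I|)\le\sum_{[u,v)\in\mathcal L}(F(v)-F(u))=\sum_{[u,v)\in\mathcal I}(F(v)-F(u)).$$
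So the weight of the closed walk is nonnegative.

Let $F_1(w)$ be the infimum of the weights of the walks from a fixed point of $M$ to $w$. It is finite, because one fixed step closes all these walks. Appending a step to the left gives (3) for $F_1$. Appending a step to the right gives (3) for $F_2:=F-F_1$. ■

**Theorem 1.** *Let $\frac13\le a\le\frac12$. If an extreme MDFF $f$ is convex on $[0,a]$, then*
$$f(x)=m(x-t)_+\quad\text{for }0\le x<a,$$
*with $m\ge0$ and $0\le t\le1-2a$. Every such $t<a$ occurs with some $m>0$.*

**Proof.** Let $f=\varphi_1+\varphi_2$ on $[0,a]$ with $\varphi_1,\varphi_2$ nonnegative and convex. The interval $M:=[a,1-a]$ has length $1-2a\le a$. By superadditivity, Proposition 5 applies to $f|_M$ and yields $F_1,F_2$. The functions $G_i(x):=\frac12(F_i(x)-F_i(1-x))$ also satisfy (3), and $G_1+G_2=f-\frac12$ on $M$. Put $c_i:=\varphi_i(a)-G_i(a)$ and
$$h_i(x):=\begin{cases}\varphi_i(x),&0\le x\le a,\\ c_i+G_i(x),&a\le x\le1-a,\\ 2c_i-\varphi_i(1-x),&1-a\le x\le1.\end{cases}$$
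These functions are well defined and nondecreasing, and $h_i(x)+h_i(1-x)=2c_i$. Since $c_1+c_2=\frac12$, we have $h_1+h_2=f$.

To obtain $h_i\in\mathcal K$, we need $h_i(x)+h_i(y)+h_i(z)\le2c_i$ on $T$. If two coordinates lie in $(0,a)$, move them apart until one reaches $0$ or $a$. The sum does not decrease, so we may assume that at most one coordinate lies in $(0,a)$. If a coordinate is $0$, equality holds. Otherwise we may assume $y,z\ge a$. Then $x\le1-2a\le a$, both $y$ and $x+y$ lie in $M$, and the sum equals
$$2c_i+\varphi_i(x)+G_i(y)-G_i(x+y)\le2c_i.$$
Since $f$ is extreme, $\varphi_1$ is therefore a multiple of $f|_{[0,a]}$.

Let $s\in(0,a)$ with $f(s)>0$. Take $\varphi_1:=f$ on $[0,s]$, continued affinely with slope $f'_+(s)$. Then $f-\varphi_1$ is nonnegative and convex. As $\varphi_1(s)=f(s)>0$, we get $\varphi_1=f$, so $f$ is affine on $[s,a]$. Consequently, either $f=0$ on $[0,a)$, or $f(x)=m(x-t)_+$ on $[0,a]$ with $m>0$ and $0\le t<a$.

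Suppose that $t>1-2a$ in the second case, and take $x\in(t,a)$. Proposition 4 gives a proper critical triple $(x,y,z)$ with $y\le z$. Here $y\le(1-x)/2<a$. By Proposition 2(a), $f(y)-f(y-s)\ge ms$ for $0<s<\min\{a-x,y\}$, which requires $y-s\ge t$. Since $t>0$, it follows that $a-x\le y-t$. Therefore $y>t$ and $z\le1-a-t<a$. All three coordinates lie in $(t,a)$, and criticality gives the contradiction
$$1=m(1-3t)<2m(a-t)=2f(a)\le1.$$

Finally, let $0\le t\le1-2a$ and $t<a$. Then $t<\frac13$ and $C:=2/(1-t)\in[2,3)$. The extreme function $f_{BJ,1}(\cdot;C)$ equals $(x-t)_+/(1-3t)$ on $[0,\frac{1-t}2]\supset[0,a]$. ■

For $a=\frac12$, Theorem 1 and Proposition 1 complete the classification begun in [11]: the identity and $f_{FS,1}(\cdot;1)$ are the only extreme MDFFs which are convex on $[0,\frac12]$.

## 4 Strictly convex functions

For $a<\frac13$, all three coordinates of a triple can exceed $a$, and the above decomposition fails. Instead we show that, if $a\ge\frac14$, the slopes of the strictly convex parts of $f|_{[0,a]}$ must reappear on an equally large subset of $[a,\frac12]$.

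**Theorem 2.** *Let $\frac14\le a\le\frac12$, and let the extreme MDFF $f$ be convex on $[0,a]$. Let $U$ be the union of the open subintervals of $(0,a)$ on which $f$ is strictly convex. Then*
$$|U|\le\tfrac12-a.$$
*In particular, no extreme MDFF is strictly convex on $[0,a]$ if $a>\frac14$.*

**Proof.** We may assume $U\ne\emptyset$, hence $a<\frac13$ by Theorem 1. Since $f>0$ on $U$, Proposition 4 applies to all points of $U$.

Let $D$ be the Borel set of points where $f$ is differentiable. It has full measure, since $f$ is monotone, and $U\setminus D$ is countable. For a Borel set $E\subset U\cap D$, put
$$S(E):=\{w\in[a,\tfrac12]\cap D:\ f'(w)\in f'(E)\}.$$
As $f'$ is strictly increasing on $U\cap D$, the set $S(E)$ is Borel, and disjoint sets $E$ give disjoint sets $S(E)$.

Call a compact set $C\subset U$ *good* if $|S(E)|\ge|E|$ for all Borel sets $E\subset C\cap D$. It suffices to cover all but countably many points of $U$ by countably many good sets. Indeed, $U$ is then, up to a null set, a disjoint union of such sets $E_n$, and $|U|\le\sum|S(E_n)|\le\frac12-a$. To keep the cover countable, the intervals $P,Q$ defining good sets below are taken with endpoints in $\mathbb Q\cup\{a,1-a\}$.

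If $(x,y,z)$ is proper and critical and $x\in U$, then $y,z\ge a$. For if $y<a$, then $s\mapsto f(x+s)+f(y-s)$ is strictly convex near $0$, contrary to Proposition 2(a). Let $A$ be the set of $x\in U$ having such a triple with $y\ne z$, and let $B:=U\setminus A$.

**A.** *Good sets covering $A$.* Write $w^*:=\min\{w,1-w\}$. For a triple as above with $y\neq z$, we have $y^*\ne z^*$, because $y+z<1$. Choose closed intervals $P\ni y$ and $Q\ni z$, each contained in $[a,\frac12]$ or in $[\frac12,1-a]$, such that $P^*\cap Q^*=\emptyset$ and $1-P-Q\subset U$.

The set $C:=\{1-p-q:(p,q)\in\Gamma(P,Q)\}$ is compact and contains $x$. Given a Borel set $E\subset C\cap D$, let $\Gamma$ consist of the pairs in $\Gamma(P,Q)$ with $1-p-q\in E$. By Proposition 2(a) and (1), the sets $(\pi_1\Gamma\cap D)^*$ and $(\pi_2\Gamma\cap D)^*$ lie in $S(E)$. Hence (2) gives
$$|E|\le|S(E)\cap P^*|+|S(E)\cap Q^*|\le|S(E)|.$$
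So $C$ is good.

**B.** *A concave copy of $f|_B$.* The set $B$ is open. To see this, let $x_n\in A$ tend to $x\in U$, and assume that the corresponding triples tend to $(x,y,z)$. This triple is proper and critical. If $y=z$, then $(y_n,z_n)$ and $(z_n,y_n)$ eventually lie in $\Gamma(P,P)$ for a small interval $P$ around $y$, contrary to Proposition 2(b). Thus $x\in A$.

Put $y(x):=(1-x)/2$ and $J:=y(B)\subset(\frac{1-a}2,\frac12)$. By Proposition 4, $(x,y(x),y(x))$ is critical for each $x\in B$. The function $\psi(y):=\frac12(1-f(1-2y))$ is continuous on $J$, and $f\le\psi$ there. Criticality and monotonicity give $f(y')\ge\psi(y)$ for $y\in J$ and $y'>y$. Letting $y\uparrow y'\in J$, we obtain $f=\psi$ on $J$, that is,
$$f(y(x))=\tfrac12(1-f(x))\quad\text{for }x\in B.\tag{4}$$
So $f$ is strictly concave on each component of $J$, and $f'(y(x))=f'(x)$ for $x\in B\cap D$.

**C.** *For $x\in B\cap D$ and $y=y(x)$, there is a critical triple $(y,p,q)$ with $p,q\ge a$.* Suppose not. Let $(w,p,q)$ be proper and critical, with $w\in\{y,1-y\}$ and $p\le q$. Then $p<a$; for $w=1-y$ this follows from $p+q=y<\frac12\le2a$. Proposition 2(a) gives
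$$f'_+(p)\le f'(w)=f'(x)\le f'_-(p).$$
Convexity on $[0,a]$ and strict convexity near $x$ force $p=x$. Together with $x\notin A$ and Proposition 4, this shows that the only proper critical triples meeting $\Omega:=\{x,y,1-y,1-x\}$ are the permutations of $(x,y,y)$.

Take an open interval $I\subset B$ around $x$. Let $N$ consist of the permutations of the triples $(\frac{x_1+x_2}2,y(x_1),y(x_2))$ with $x_1,x_2\in I$. The hypotheses of Proposition 3 hold by Proposition 1, $f(x)>0$ and (4). Let $\delta$ be the number it provides.

Restrict the measure $f''$ to three disjoint nondegenerate closed intervals in $I\cap(x-\delta,x+\delta)$. This gives three nonzero measures. Some nontrivial linear combination $\mu$ of them, with coefficients in $[-1,1]$, has total mass and first moment zero. Then $\gamma(s):=\int(s-\tau)_+\,d\mu(\tau)$ is a nonzero Lipschitz function with compact support in $I\cap(x-\delta,x+\delta)$, and $f\pm\gamma$ are convex on $I$.

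Define $g(s):=\gamma(s)$ and $g(y(s)):=-\gamma(s)/2$ for $s\in I$. Let $g:=0$ on the rest of $[0,\frac12]$, and $g(1-s):=-g(s)$. By (4), the slack of $f\pm g$ on $N$ equals
$$\tfrac12(f\pm\gamma)(x_1)+\tfrac12(f\pm\gamma)(x_2)-(f\pm\gamma)\left(\tfrac{x_1+x_2}2\right)\ge0.$$
By Proposition 3, $f$ is not extreme, a contradiction.

**D.** *Good sets covering $B$.* The triples found in part C satisfy $p,q\le1-y-a<\frac{1-a}2$. By the concave case of Proposition 2(b), the points $y\in J$ for which $(y,\frac{1-y}2,\frac{1-y}2)$ is critical are isolated. So for all but countably many $x\in B$ we have such a triple with $p\ne q$. Choose disjoint closed intervals $P\ni p$ and $Q\ni q$ in $[a,\frac{1-a}2)$ with $1-P-Q\subset J$.

Let $C$ be the compact set of all $x'\in B$ with $y(x')=1-p'-q'$ for some $(p',q')\in\Gamma(P,Q)$. For a Borel set $E\subset C\cap D$, the argument of part A gives
$$|E|/2=|y(E)|\le|S(E)\cap P|+|S(E)\cap Q|.$$
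In addition, $S(E)$ contains $y(E)$, which is disjoint from $P\cup Q$ and has measure $|E|/2$. Hence $C$ is good. ■

## 5 Extreme functions with a prescribed convex part

The extension theorem of this section rests on two facts. The first one lets us force small copies of a function to appear elsewhere in $[0,1]$. The second one lets us fix its shape by countably many linear equations.

**Proposition 6.** *Let $h$ be a MDFF, and let $x_j(t)=\xi_j+\alpha_jt$ for $j=1,2,3$, with $\alpha_1,\alpha_2<0$. Suppose that $(x_1(t),x_2(t),x_3(t))$ lies in $T$ and has slack zero for all $t\in(0,b)$. Then the functions $u_j(t):=h(x_j(t))/\alpha_j$ are convex on $(0,b)$ and differ by constants.*

**Proof.** The $u_j$ are bounded and monotone. If $\sum\alpha_js_j=0$ and all arguments lie in $(0,b)$, then
$$\sum_j\alpha_ju_j(t+s_j)\le1=\sum_j\alpha_ju_j(t).$$
On compact subintervals, this relation survives convolution in $t$ with an even, nonnegative mollifier of small support.

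For smooth $u_j$, the first-order condition at $s=0$ gives $u_1'=u_2'=u_3'$. The second-order condition in the direction $(\alpha_2,-\alpha_1,0)$ gives $\alpha_1\alpha_2(\alpha_1+\alpha_2)u_1''\le0$, that is, $u_1''\ge0$. In the limit, the functions $\frac12(u_j(t-)+u_j(t+))$ are convex and differ by constants. They are therefore continuous, so they coincide with the $u_j$. ■

**Proposition 7.** *Let $\varphi$ be convex and not affine on $(0,b)$, let $X(t):=(t,\varphi(t))$, and let*
$$R_n:=\Big\{(t_1,\dots,t_{2n})\in(0,b)^{2n}:\ \sum_j(-1)^jX(t_j)=0\Big\}.$$
*If a continuous function $u$ satisfies $\sum_j(-1)^ju(t_j)=0$ on every $R_n$ with $n\ge3$, then $u(t)=\alpha+\beta t+\lambda\varphi(t)$ on $(0,b)$ for some constants $\alpha,\beta,\lambda$.*

**Proof.** For some $\ell>0$, the function $t\mapsto\varphi(t+\ell)-\varphi(t)$ is not constant. By continuity and the intermediate value theorem, the differences $X(t)-X(t')$, with $t,t'$ in a suitable compact subinterval, cover a nonempty open set $O$. The finite sums of differences form a group containing $O$, which must be $\mathbb R^2$. Put
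$$L\Big(\sum_j(X(t_j)-X(t_j'))\Big):=\sum_j(u(t_j)-u(t_j')).$$
The hypothesis makes $L$ well defined, since short relations can be padded with equal terms. The map $L$ is additive and bounded on $O$, hence linear. ■

**Theorem 3.** *Let $\varphi:[0,a]\to\mathbb R_+$ be convex and Lipschitz continuous, with $\varphi(0)=0$ and $\varphi\not\equiv0$. Assume that*

*(i) $0<a<\frac14$, or*

*(ii) $\frac14\le a<\frac13$, and $\varphi$ is affine on $[b_0,a]$ for some $b_0<(1-3a)/6$.*

*Then a positive multiple of $\varphi$ extends to an extreme MDFF if and only if $\varphi$ is linear or $\varphi'_+(0)=0$.*

**Proof.** Necessity is Proposition 1, and the identity settles the linear case. So let $\varphi'_+(0)=0$. Continue $\varphi$ affinely to $\mathbb R_+$ with slope $\varphi'_-(a)$, and scale it to have Lipschitz constant at most $\frac1{10}$. The assumptions survive a small increase of $a$, so it suffices to obtain agreement on $[0,a)$.

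In case (i), let $b:=a$ and choose $c\in(\frac14,\frac13)$ with $c+b<1-2c$. In case (ii), let $c:=\frac13$ and choose $b>b_0$ with $c+b<\frac{1-a}2$. In both cases $b\le a$, $c+b<\frac12$, and $\varphi$ is not affine on $(0,b)$.

An *item* is a pair (size, value) in $[0,1]^2$, and $\mathbf 1:=(1,1)$. We construct a set of items such that every *pattern*, i.e. every finite multiset of items of total size at most $1$, has total value at most $1$. The triples of items with sum $\mathbf 1$ will define a face of the set of MDFFs, on which the shape of $\varphi$ is fixed.

**A.** *Positions.* Choose a countable dense subset of each $R_n$, $n\ge3$. Write all chosen tuples one after another, as *blocks* of a sequence $t_1,t_2,\dots$. Let $\sigma(i)$ be the cyclic successor of the index $i$ in its block. Then $i$ and $\sigma(i)$ have opposite parity.

Choose numbers $e_1>e_2>\dots$ tending to $0$, with $e_1$ sufficiently small in terms of $a,b,c$. Choose also $d_i\in(0,e_i)$, constant on each block. We require the $e_i$ and the block constants together to be linearly independent over $\mathbb Q$. For each $i$ we introduce four symbols, each with a *base* and an *offset*.

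| symbol $G$ | base | offset $p(G)$ |
|---|---|---|
| $K_i$ | $c$ | $e_i+e_{\sigma(i)}$ |
| $V_i$ | $1-2c$ | $-p(K_i)-p(K_{i+1})$ |
| $Y_i$ | $c$ for odd $i$, $1-2c$ for even $i$ | $-e_i$ |
| $Y_i'$ | as for $Y_i$ | $-e_i+(-1)^id_i$ |

Let $m(G)$ be the sum of the base and the offset of $G$. Call the triples
$$\{Y_i,Y_{\sigma(i)},K_i\},\qquad\{Y_i',Y'_{\sigma(i)},K_i\},\qquad\{K_i,K_{i+1},V_i\}$$
*linked*. In a linked triple, the bases sum to $1$ and the offsets sum to $0$.

No other multiset of one, two or three symbols has offset sum $0$. Indeed, the coefficients of the $e_j$ in an offset add up to $-1$ for the types $Y,Y'$, to $2$ for $K$, and to $-4$ for $V$. This leaves two possibilities.

1. Two symbols of type $Y$ or $Y'$ occur with $K_i$. Their indices must be $i$ and $\sigma(i)$, and the coefficient of $d_i$ shows that both or neither are primed.
2. The symbols are $K_j,K_k,V_i$. Regard $K_l$ as the edge $\{l,\sigma(l)\}$ of a graph, which is a disjoint union of cycles of length at least $6$. The pairs $\{K_j,K_k\}$ and $\{K_i,K_{i+1}\}$ have the same multiset of end vertices. If they were different, they would form a cycle of length $4$.

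Let $\delta(G)$ be the infimum of $|p(G)+p(G')+p(G'')|$ over all triples $\{G,G',G''\}$ that are not linked. Only finitely many offsets lie outside any neighbourhood of $0$. Hence this infimum is the absolute value of one of the nonzero sums just considered, and $\delta(G)>0$. Note also that $p(K_1)-p(G)\ge e_2-e_3$ for all $G\ne K_1$. Put
$$\rho(G):=\tfrac1{20}\min\{\delta(G),\,e_2-e_3\}.$$

**B.** *Items.* The alternating sum of the $X(t_i)$ over a block vanishes, so there are $W_i\in\mathbb R^2$ with $W_i+W_{\sigma(i)}=X(t_i)$. For $t\in[0,b]$, define the *auxiliary items*
$$K_i(t):=m(K_i)\mathbf 1-r_iX(t),\qquad V_i(t):=m(V_i)\mathbf 1+(r_i+r_{i+1})X(t),$$
$$\bar Y_i:=m(Y_i)\mathbf 1+r_iW_i,\qquad\bar Y_i':=m(Y_i')\mathbf 1+\tfrac12r_iX(b/2).$$
Here $r_i\in(0,\frac12]$ is constant on each block. It is chosen so small that each item of a symbol $G$ differs from $m(G)\mathbf 1$ by at most $\rho(G)$ in both coordinates. This requires only finitely many upper bounds per block. The size and the value of an auxiliary item then lie within $5e_1$ of its base.

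With $m_1:=m(K_1)$, the remaining items are
$$X(t)\quad(0\le t\le a),\qquad Z(t):=(1-m_1)\mathbf 1-(1-r_1)X(t)\quad(0\le t\le b),$$
and, in case (ii) only, $H(t):=\frac12(\mathbf 1-X(t))$ for $0\le t\le a$.

**C.** *Every pattern has value at most $1$.* Items of type $X$ with total size at most $s$ have total value at most $\varphi(s)\le s/10$. We distinguish three cases.

1. *The pattern contains $Z(t)$.* The remaining room is $m_1+(1-r_1)t\le c+b+2e_1<\frac12$. By the choice of $b$ and $c$, it holds only $X$-items and at most one auxiliary item, whose base is $c$. We must bound their value by $m_1+(1-r_1)\varphi(t)$.

   Without an auxiliary item, the value is below $\frac1{20}<m_1$. With the item $K_1(t')$, it is at most
$$m_1-r_1\varphi(t')+\varphi((1-r_1)t+r_1t')\le m_1+(1-r_1)\varphi(t).$$
With an item of another symbol $G$, put $\rho:=\rho(G)$ and $\theta:=m_1-m(G)\ge20\rho$. The value is at most
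$$m_1-\theta+\rho+\varphi((1-r_1)t)+\frac{\theta+\rho}{10}\le m_1+(1-r_1)\varphi(t).$$

2. *The pattern contains $H(t)$ and no $Z$-item.* Now $c=\frac13$, and every $H$-item has size above $\frac13+b$. So at most one further item is not of type $X$. If this item is $H(t')$, the total value is at most
$$1-\tfrac12(\varphi(t)+\varphi(t'))+\varphi\left(\tfrac{t+t'}2\right)\le1.$$
Otherwise it is at most $\frac12+\frac13+5e_1+\frac1{10}<1$.

3. *The pattern contains only auxiliary items and $X$-items.* Since all bases exceed $\frac14$, there are at most three auxiliary items. The sum $s$ of their bases takes finitely many values, so $s>1$ is impossible for small $e_1$. If $s<1$, the value is at most $s+\frac{1-s}{10}+17e_1<1$. If $s=1$, there are exactly three auxiliary items, because all bases are below $\frac12$.

   Suppose that their symbols are not linked, and let $\theta\neq0$ be the offset sum. Their total size and total value differ from $1+\theta$ by at most $\frac3{20}|\theta|$. Hence $\theta<0$, and the value of the pattern is at most $1-\frac{17}{20}|\theta|+\frac{23}{200}|\theta|<1$.

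   Suppose that they are linked. Then they have total size $1-r(\tau-\tau')$ and total value at most $1-r(\varphi(\tau)-\varphi(\tau'))$, for some $r\in(0,1]$ and $\tau,\tau'\in[0,b]$. For the first two kinds of linked triples this is immediate. For $K_i(t),K_{i+1}(t'),V_i(\tau')$ it follows from convexity, with $r=r_i+r_{i+1}$ and $\tau=(r_it+r_{i+1}t')/r$. Necessarily $\tau\ge\tau'$, and the $X$-items contribute at most
$$\varphi(r(\tau-\tau'))\le r\varphi(\tau-\tau')\le r(\varphi(\tau)-\varphi(\tau')).$$

**D.** *The face.* The MDFFs form a convex set which is compact in the topology of pointwise convergence. Write $h[E]$ for the value of $h$ at the size of an item $E$. Let $\mathcal F$ be the set of MDFFs $h$ such that $h[E_1]+h[E_2]+h[E_3]=1$ whenever $E_1+E_2+E_3=\mathbf 1$. This is a closed face.

Assign to each $x\in[0,1]$ the supremum of the values of the items of size $x$, or $0$ if there is none. By part C this is a DFF, and by Zorn's lemma it lies below a MDFF $f_0$. If three items sum to $\mathbf 1$, then $f_0[E]$ must equal the value of $E$ for each of them. Hence $f_0\in\mathcal F$. Since $K_1(t)+Z(t)+X(t)=\mathbf 1$, we also get $f_0=\varphi$ on $[0,b]$.

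Now let $h\in\mathcal F$. Apply Proposition 6 to the sizes of $K_1(t),Z(t),X(t)$, and then successively to those of $K_i(t),K_{i+1}(t),V_i(t)$. It shows that $h$ is continuous on $(0,b)$, and that
$$h[K_i(t)]=k_i-r_ih(t)\quad\text{for }0<t<b,$$
with constants $k_i$. The other linked triples give
$$h[\bar Y_i]+h[\bar Y_{\sigma(i)}]+k_i-r_ih(t_i)=1,\qquad h[\bar Y'_i]+h[\bar Y'_{\sigma(i)}]+k_i-r_ih(b/2)=1.$$
Subtract these equations, multiply by $(-1)^i$ and sum over a block. The result is $\sum(-1)^ih(t_i)=0$. By density, this relation holds on every $R_n$, $n\ge3$. Proposition 7 and the continuity of $h$ at $0$ yield
$$h(t)=\beta(h)\,t+\lambda(h)\,\varphi(t)\tag{5}$$
on $[0,b)$. In case (ii), we have $H(t)+H(t')+X(\frac{t+t'}2)=\mathbf 1$ for $t,t'\in[b_0,a]$. This gives $h(\frac{t+t'}2)=\frac12(h(t)+h(t'))$, so the bounded function $h$ is affine on $[b_0,a]$. As $b_0<b$, equation (5) holds on $[0,a)$ in both cases.

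The coefficient $\lambda(h)$ is a fixed linear combination of two values of $h$, and $\lambda(f_0)=1$. Its maximizers on $\mathcal F$ form a nonempty compact face, which has an extreme point $f$ by the Krein–Milman theorem. Then $f$ is an extreme MDFF with $\lambda(f)\ge1$. By (5), it is convex and not linear on $[0,a)$. Proposition 1 gives $\beta(f)=0$. ■

**Example.** The function $\varphi(x)=e^{2-1/x}/2$, with $\varphi(0)=0$, is used in [11] to construct a MDFF. It is strictly convex on $[0,\frac12]$, and $\varphi'_+(0)=0$. For every $a<\frac14$, a positive multiple of $\varphi|_{[0,a]}$ extends to an extreme MDFF by Theorem 3. For $\frac14<a\le\frac12$, none does, by Theorem 2.

**Example.** Let $0<a<\frac13$ and $0<b_0<\min\{a,(1-3a)/6\}$. Put $\varphi(x):=x^2$ on $[0,b_0]$ and $\varphi(x):=2b_0x-b_0^2$ on $[b_0,a]$. Theorem 3 gives an extreme MDFF which is convex on $[0,a]$ and has a positive constant second derivative on $(0,b_0)$. Hence the constant $\frac13$ in Theorem 1 cannot be lowered, even under the smoothness assumption of [11].

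## 6 Conclusion

Convexity on $[0,\frac13]$ already forces an extreme MDFF to have the form $m(x-t)_+$ on $[0,\frac13)$, and no shorter initial interval has this effect. Strict convexity on $[0,a]$ excludes extremality for every $a>\frac14$. For $a<\frac14$, the slope at the origin is, up to scaling, the only restriction on a nonlinear convex Lipschitz initial part.

The extensions in Theorem 3 are obtained by a compactness argument, and we do not describe them explicitly on the rest of $[0,1]$. Whether an extreme MDFF can be strictly convex on exactly $[0,\frac14]$ remains open.
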